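# On the Value of Feedback for AoI Guarantees under Non-Preemptive Service: A Sharp Factor of 5/4 at Small Violation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system meets the Age of Information (AoI) guarantee $(d,\varepsilon)$ if its age exceeds $d$ for at most a fraction $\varepsilon$ of the time. For a non-preemptive server with i.i.d. service times of finite mean, the best guarantees are attained by a source that observes every departure. We determine how much is lost, at small $\varepsilon$, when the source has no feedback. For each $\delta\in(0,1/4]$ there is an $\varepsilon_0(\delta)>0$, independent of the service-time distribution, with the following property. If some causal policy meets $(d,\varepsilon)$ with $\varepsilon\le\varepsilon_0(\delta)$, then the D/GI/1/2* system with a suitable period meets
$$\Big((1+\delta)d,\ \big(\tfrac1{2\delta}-1\big)\varepsilon\Big).$$
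The factor $\frac1{2\delta}-1$ is best possible, even among arbitrary feedback-free sources and work-conserving queues that discard only on overflow. Hence, as $\varepsilon\to0$, the worst-case cost of having no feedback is a factor of exactly $5/4$ in the age limit. Without a buffer it is at least $4/3$. We also show that a factor $3/2$ suffices for D/GI/1/2* when $\varepsilon\le0.05$, and that a factor $2$ suffices for every $\varepsilon$.

## I. Introduction

Networked control loops in factories, vehicles and power grids act on the last sample that reached the controller, and they can fail when that sample is too old. The Age of Information (AoI) [1] measures how old it is. A natural specification for such a loop consists of an age limit $d$ and a bound $\varepsilon$ on the probability of exceeding it.

Since waiting behind old packets is harmful, much attention has gone to queues that discard them [2], [3]. The GI/GI/1/1 system drops every packet that finds the server busy. The GI/GI/1/2* system keeps the newest such packet in a single waiting place. Champati, Al-Zubaidy and Gross [4] derived expressions and bounds for the violation probability of these systems. They observed in an example with periodic arrivals that GI/GI/1/2* does best at a finite sampling rate, where it beats the zero-wait policy. They also pointed out that the two systems are hard to compare. For first-come-first-served (FCFS) queues, sampling rates have been chosen by minimizing tail bounds [5], [6]. These works do not bound the distance between a well-tuned queue and the best guarantee that the server can deliver.

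That best guarantee is known. A source that observes departures can gain by waiting before it samples again [7], [8]. Sun and Cyr [9] proved that a threshold policy is optimal for every non-decreasing age penalty, and so for the violation probability. This policy needs an immediate acknowledgment of every packet, whereas a periodic sensor needs only a clock.

Existing optimality results for simple queues use other benchmarks. For a given arrival sequence and buffer size, serving the newest packet is optimal among non-preemptive work-conserving policies [10]. For New-Better-than-Used service times, its average age is also within an additive constant of the optimum for those arrivals [10]. Deterministic arrivals and service are extremal for the average age of FCFS queues [11]. The role of feedback has been studied for the average age over erasure channels [12], [13] and in slotted systems with delayed acknowledgments [14]. Preemptive policies with feedback are treated in [15]. We know of no earlier sharp comparison, valid for general service times, between the age limits achievable with and without feedback.

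In this paper we give such a comparison for a non-preemptive server with i.i.d. service times of finite mean. Suppose that some causal policy meets $(d,\varepsilon)$. Our contributions are as follows.

- For every $\varepsilon$ and every $\delta\in(0,1]$, the D/GI/1/2* system with period $\delta d$ meets $((1+\delta)d,\varepsilon/\delta)$. This period does not depend on the service-time distribution. If $\varepsilon\le0.05$, a suitable period meets $(3d/2,\varepsilon)$.
- For $\delta\in(0,1/4]$ and $\varepsilon\le\varepsilon_0(\delta)$, a suitable period meets $((1+\delta)d,(\frac1{2\delta}-1)\varepsilon)$. In particular, $(5d/4,\varepsilon)$ is met when $\varepsilon\le\varepsilon_0(1/4)$. The constant $\varepsilon_0(\delta)$ depends only on $\delta$, and we do not evaluate it.
- This trade-off is exact as $\varepsilon\to0$. It cannot be improved by any feedback-free source, buffer size or service order, as long as the queue is work-conserving and discards only on overflow.
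- Without a buffer, the worst-case factor in the age limit is at least $4/3$ as $\varepsilon\to0$, whatever the feedback-free source. In this sense GI/GI/1/2* is strictly better than GI/GI/1/1.

Section II gives the model. Section III collects results that hold for all policies. Section IV proves the upper bounds and Section V the matching lower bound. Section VI concludes.

## II. Notation and Definitions

A source generates packets, which arrive at once at a single non-preemptive server. The $k$th packet to be served arrives at $T_{\rm A}(k)\ge0$, starts service at $T_{\rm S}(k)$ and departs at $T_{\rm D}(k)=T_{\rm S}(k)+X_k$. The $X_k$ are i.i.d. copies of a random variable $X\ge0$ with $0<\mathbb E[X]<\infty$. We write $\bar F(x)=\mathbb P(X>x)$ for all real $x$. We use $x\vee y$ and $x\wedge y$ for the maximum and minimum, and $x^+=x\vee0$.

A *causal policy* decides when packets are generated, discarded and served. It may randomize, idle and use instantaneous feedback. We require only that $X_k$ be independent of the policy's randomization and of the history up to the start of service $k$.

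The AoI and the age at the input of the server are
$$\Delta(t)=t-\max\{T_{\rm A}(k):T_{\rm D}(k)\le t\},\qquad \hat\Delta(t)=t-\max\{T_{\rm A}(k):T_{\rm S}(k)\le t\},$$
where $\max\emptyset=0$. The violation probability of a policy is
$$V(d)=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P(\Delta(t)>d)\,dt.$$
We average over time because $\mathbb P(\Delta(t)>d)$ need not converge under periodic arrivals. For the policies used in our upper bounds, the lower limit is a limit. A policy *meets* $(d,\varepsilon)$ if $V(d)\le\varepsilon$. The infimum of $V(d)$ over all causal policies is denoted by $V^*(d)$.

**Definition 1.** An *open-loop system* is a causal policy with the following properties.

1. The arrival times form a locally finite, possibly random, set that is independent of $(X_k)$.
2. The server never idles while a packet is present.
3. There are $Q\in\{0,1,\dots,\infty\}$ waiting places. A packet is discarded only when an arrival finds the server busy and all $Q$ places occupied. In that case one packet, either the new one or a waiting one, is discarded.

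This class contains GI/GI/1/1 ($Q=0$), GI/GI/1/2* ($Q=1$), and the usual FCFS and non-preemptive last-come-first-served queues. The source need not be renewal or stationary.

The D/GI/1/2* system with period $\tau$ has arrivals at $0,\tau,2\tau,\dots$, and each arrival replaces the waiting packet, if any. A packet that arrives exactly at a departure is the next one served. We denote the violation probability of this system by $V_2(d;\tau)$.

By a change of time unit, all proofs take $d=1$.

**Table I. Symbols used in Sections III and IV**

| Symbol | Meaning |
|---|---|
| $\varepsilon$ | Minimum violation probability $V^*(1)$ |
| $\theta$ | Threshold of the optimal feedback policy |
| $\delta$ | Relative increase of the age limit |
| $K$ | Factor allowed in the violation probability |
| $\tau$ | Sampling period |
| $W,W'$ | Stationary waiting times of two successive served packets |

## III. General Results: The Violation Probability and Its Minimum

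### A. AoI: A Decomposition

We first express the violation probability through $\hat\Delta$. This process is the age of served information of [16], and a related device appears in [10].

**Lemma 1.** For every causal policy and $d>0$,
$$\lim_{T\to\infty}\frac1T\int_0^T\Big(\mathbb P(\Delta(t)>d)-\mathbb E\big[\bar F(d-\hat\Delta(t))\big]\Big)dt=0.$$

*Proof.* For $y>0$, let $U(y)$ be the first time at which a packet generated at or after $y$ starts service, with $U(y)=\infty$ if there is none. Since service is non-preemptive, this packet is also the first such packet to depart. Its service time is independent of $U(y)$. Hence
$$\mathbb P(\Delta(y+d)>d)=\int\mathbb P\big(U(y)>y+d-x\big)\,\mathbb P(X\in dx).$$
For $x>d$ the integrand is one. For $x\le d$ it equals $\mathbb P(\hat\Delta(y+d-x)>d-x)$. Now integrate over $y\in(0,T)$. All time shifts are at most $d$, so removing them changes the integrals by a bounded amount. ∎

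### B. The Minimum with Feedback

Let $\varepsilon=V^*(1)$. Our upper bounds are trivial if $\varepsilon=1$, so assume $\varepsilon<1$. Define
$$g(u)=\bar F(1-u),\qquad \theta=1-\inf\{x\ge0:\bar F(x)\le\varepsilon\}.$$
Lemma 1 gives $\varepsilon\ge\bar F(1)$, so $\theta\in[0,1]$. The function $g$ is non-decreasing, with $g\le\varepsilon$ on $(-\infty,\theta]$ and $g>\varepsilon$ on $(\theta,\infty)$. Put
$$e=(\varepsilon-g)^+,\qquad f=(g-\varepsilon)^+,\qquad \Phi(x)=\int_{-\infty}^xf(u)\,du,\qquad A=\int_0^\theta e(u)\,du.$$
The function $\Phi$ is convex, non-decreasing and $1$-Lipschitz, and it vanishes on $(-\infty,\theta]$.

The *threshold policy* with parameter $\beta\ge0$ generates a packet as soon as the previous one has departed and is at least $\beta$ old. Between service starts, $\hat\Delta$ rises from $0$ to $X\vee\beta$. By Lemma 1 and the renewal reward theorem, this policy has
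$$V(1)=\frac{\mathbb E\int_0^{X\vee\beta}g(u)\,du}{\mathbb E[X\vee\beta]}.\tag{1}$$

The next lemma is the theorem of Sun and Cyr [9, Theorem 1] for the penalty $\mathbf 1\{\Delta>1\}$. We include a proof because our class of policies is larger than theirs.

**Lemma 2.** The threshold policy with parameter $\theta$ is optimal, and $\mathbb E[\Phi(X)]=A$.

*Proof.* See Appendix A. ∎

We will repeatedly use the following fact: the average of a monotone function over an interval is monotone in both endpoints of the interval.

**Lemma 3.** Let $\delta>0$, $K\ge1$ and $B=\int_{-\delta}^0e(u)\,du$.

1. We have $A\le\varepsilon\theta$ and $(1-\varepsilon)\int_1^\infty\bar F(u)\,du\le A$.
2. If $A>0$, $u_1\le0$ and $u_1\le u_2\le\theta$, then
$$\int_{u_1}^{u_2}\big(e(u)+(K-1)\varepsilon\big)du\ge K(u_2-u_1)\frac A\theta.\tag{2}$$
3. If $\varepsilon\le1/2$, then $B\ge\varepsilon\delta^2/(2+\delta)$.

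*Proof.* Part 1 follows from $e\le\varepsilon$, from $A=\int_0^\infty f\bar F$, and from $f=1-\varepsilon$ on $(1,\infty)$.

For part 2, $e$ is non-increasing, so its average over $[u_1,u_2]$ is at least its average $A/\theta$ over $[0,\theta]$. Also $\varepsilon\ge A/\theta$.

For part 3, we have $B=\varepsilon\delta-\int_1^{1+\delta}\bar F\ge\varepsilon\delta-2A$ and $B\ge\delta e(0)\ge\delta A$. Eliminating $A$ gives the claim. ∎

## IV. The D/GI/1/2* System

In this system the waiting times of served packets lie in $[0,\tau)$. They satisfy $W_1=0$ and
$$W_{k+1}=\begin{cases}0,&W_k+X_k<\tau,\\ (W_k+X_k)\bmod\tau,&W_k+X_k\ge\tau.\end{cases}$$
If $\mathbb P(X<\tau)>0$, a run of short services of fixed length sends the chain to $0$ from any state. The chain is then regenerative with finite mean cycle. Otherwise it is a random walk on a circle, and it is almost surely equidistributed on the closed subgroup generated by its steps [17].

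In both cases the chain has a long-run distribution, which is stationary. Let $W$ have this distribution and be independent of $X$, and let $W'$ be the next state. Then
$$W'\overset{d}{=}W,\qquad W'\le(W+X-\tau)^+.\tag{3}$$

For a given $\delta>0$, define
$$\Gamma(w)=\mathbb E[\Phi(X+w-\delta)],\qquad G=\mathbb E[\Phi(X)-\Phi(X-\delta)].$$
The function $\Gamma$ is convex and non-decreasing, with $\Gamma(0)=A-G$ and $\Gamma(\delta)=A$. The following lemma accounts for violation time cycle by cycle, as in [3], [4].

**Lemma 4.** Let $K\ge1$ and $0<\tau\le\theta+\delta$. Then $V_2(1+\delta;\tau)\le K\varepsilon$ if and only if $\Psi(\tau)\le0$, where
$$\Psi(\tau)=\mathbb E[\Gamma(W)]-\mathbb E\int_{W-\delta}^{((W+X)\vee\tau)-\delta}\big(e(u)+(K-1)\varepsilon\big)du.\tag{4}$$

*Proof.* Between the starts of services $k$ and $k+1$, the process $\hat\Delta$ rises from $W_k$ to $(W_k+X_k)\vee\tau$. The length of this cycle and its integral of $g(\hat\Delta-\delta)$ are both at most $X_k+\tau$. By the strong law for martingale differences, their long-run averages equal those of their conditional means, which are bounded continuous functions of $W_k$. Lemma 1 therefore gives
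$$V_2(1+\delta;\tau)=\frac{\mathbb E\int_W^{(W+X)\vee\tau}g(u-\delta)\,du}{\mathbb E[((W+X)\vee\tau)-W]}.$$
Now write $g-K\varepsilon=f-e-(K-1)\varepsilon$. Since $W-\delta<\tau-\delta\le\theta$, the integral of $f$ over the shifted cycle is $\Phi(W+X-\delta)$. ∎

### A. Upper Bounds with Explicit Ranges

**Theorem 1.** For every service-time distribution, every $d>0$ and every $\delta\in(0,1]$,
$$V_2\big((1+\delta)d;\,\delta d\big)\le\max\{1,\theta/\delta\}\,V^*(d)\le V^*(d)/\delta,$$
where $\theta$ is computed in units of $d$.

*Proof.* Take $\tau=\delta$ and $K=\max\{1,\theta/\delta\}$. Since $W<\delta$, we have $\mathbb E[\Gamma(W)]\le A$. If $A=0$, then $\Psi(\delta)\le0$.

Suppose $A>0$, and let $Y=(W+X-\delta)^+$. By (3), $W'\le Y\wedge\delta$, so $\mathbb E[Y\wedge\theta]\ge\min\{1,\theta/\delta\}\,\mathbb E[W]$. The range of integration in (4) contains $[W-\delta,Y\wedge\theta]$, whose expected length is
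$$\delta-\mathbb E[W]+\mathbb E[Y\wedge\theta]\ge\delta\wedge\theta.$$
By (2), $\Psi(\delta)\le A-K(\delta\wedge\theta)A/\theta=0$. ∎

When $\theta$ is large, the period $\delta$ starts services more often than the optimal policy does, and each service risks being very long. We then use the longer period $\theta+\delta$. Its drawback is that a packet may wait longer than the allowance $\delta$. This is easy to control when $\delta=1/2$.

**Theorem 2.** If $V^*(d)\le1/20$, then $V_2(3d/2;\tau)\le V^*(d)$ for some $\tau>0$.

*Proof.* Take $\delta=1/2$ and $K=1$. Theorem 1 covers $\theta\le1/2$, so let $\theta>1/2$ and $\tau=\theta+\delta$. Then $\bar F(1/2)\le\varepsilon$ and
$$\Psi(\tau)=\mathbb E\Big[\Gamma(W)-\int_{W-\delta}^\theta e(u)\,du\Big].$$
The bracket equals $-(G+B)$ if $W=0$, and it is at most $0$ if $0<W\le\delta$. If $W>\delta$, it is at most
$$\mathbb E[\Phi(X+\theta)]\le(1-\varepsilon)\mathbb E[X]\le(1-\varepsilon)(1-\theta)+(\varepsilon\theta-A)+A\le\tfrac12.$$
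Here we used $\int_{1-\theta}^1\bar F=\varepsilon\theta-A$ and Lemma 3. With $z=\mathbb P(W=0)$ and $q=\mathbb P(W>\delta)$, we obtain $\Psi(\tau)\le q/2-z(G+B)$.

By (3), $W'>\delta$ requires $X>1/2$, so $q\le\varepsilon$. Likewise, $W'>0$ requires $W>\delta$ or $X>1/2$, so $1-z\le2\varepsilon$. Let $r=\bar F(1+\theta)\le\varepsilon$. Separating $W=0$ from $W>0$ gives $q\le zr+2\varepsilon^2$. Also $G\ge(1-\varepsilon)r/2$, because $f=1-\varepsilon$ on $(1,\infty)$. Lemma 3 gives $B\ge\varepsilon/10$. Therefore
$$\Psi(\tau)\le\tfrac32\varepsilon^2-(1-2\varepsilon)\frac{\varepsilon}{10}\le0.\qquad∎$$

### B. The Sharp Upper Bound

Throughout this subsection, fix $\delta\in(0,1/4]$ and put
$$K=\frac1{2\delta}-1\ge1,\qquad \theta_0=K\delta=\frac12-\delta\ge\frac14.$$
Constants in $O(\cdot)$, and the meaning of "small $\varepsilon$", depend only on $\delta$.

We truncate the service time at a level that it rarely exceeds by much. Define
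$$b=\delta\vee\big(\tfrac12\wedge(1-\theta)\big),\qquad \tilde X=X\wedge b,\qquad m=\mathbb E[\tilde X],\qquad s=\frac mb,\qquad a=\theta-Km.$$
Note that $\delta\le b\le1/2$, $\theta b\le1/4$ and $s\in[0,1]$. We first record what the failure of all short periods implies.

**Lemma 5.** If $\Psi(\tau)>0$ for all $\tau\in(0,\delta]$, then
$$A>0,\qquad\theta>\theta_0,\qquad G\le aA/\theta.\tag{5}$$
In particular, $a\ge0$ and $m\le\theta$.

*Proof.* If $A=0$, then $\Psi(\delta)\le0$. If $\theta\le K\delta$, Theorem 1 gives the same conclusion. This proves the first two inequalities.

As $\tau\to0$ we have $W\to0$ uniformly, so
$$0\le\lim_{\tau\to0}\Psi(\tau)=A-G-\mathbb E\int_{-\delta}^{X-\delta}\big(e(u)+(K-1)\varepsilon\big)du.$$
By (2), the last expectation is at least $K\,\mathbb E[X\wedge(\theta+\delta)]A/\theta$. This is at least $KmA/\theta$, because $\theta+\delta>1/2\ge b$. ∎

For the next three lemmas, assume (5) and take $\tau=\theta+\delta>1/2$. Put
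$$\omega=\mathbb E[(X-b)^+],\qquad q=\mathbb P(W>\delta).$$

**Lemma 6.** For small $\varepsilon$, we have $\omega=O(\sqrt\varepsilon)$, $\mathbb E[W]=O(\sqrt\varepsilon)$ and $q=O(\varepsilon)$.

*Proof.* See Appendix B. ∎

Waits longer than $\delta$ can thus cost an amount of order $\varepsilon$, and we must compare this cost with the available margin. Define
$$\tilde\Gamma(w)=\mathbb E[\Phi(\tilde X+w-\delta)],\qquad J=\mathbb E\big[\tilde\Gamma(W)\mathbf 1\{W>\delta\}\big],\qquad\sigma=s(b-\delta).$$
By convexity, $\mathbb E[(\tilde X-\delta)^+]\le\sigma$. Moreover, $\sigma=m(1-\delta/b)\le\theta(1-2\delta)$.

**Lemma 7.** For small $\varepsilon$,
$$J\le\frac{\theta m}{\delta(\theta-\sigma)}\,G+O(\varepsilon^{3/2}).$$

*Proof.* By (3), $J=\mathbb E[\tilde\Gamma(W')\mathbf 1\{W'>\delta\}]$, and on the event $W'>\delta$ we have $W'\le W+X-\tau$. We split the expectation according to $W$.

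**Case 1:** $W>\delta$. The function $\tilde\Gamma$ is non-decreasing and $1$-Lipschitz, so
$$\tilde\Gamma(W')\le\tilde\Gamma(W+\tilde X-\tau)+(X-b)^+.$$
It is also convex, with $\tilde\Gamma(\delta)\le A$. Since $0<W-\delta<\theta$ and $\tilde X\le\tau$,
$$\tilde\Gamma(W+\tilde X-\tau)\le A+\Big(1-\frac{\tau-\tilde X}{W-\delta}\Big)^+\tilde\Gamma(W)\le A+\frac{(\tilde X-\delta)^+}{\theta}\,\tilde\Gamma(W).$$
As $X$ and $W$ are independent, this case contributes at most $(\sigma/\theta)J+q(A+\omega)$.

**Case 2:** $W\le\delta$. Then $y=W'-\delta$ satisfies $y\le\theta$ and $y\le X-\tau$. For each $v\in[0,b]$,
$$\Phi(v+y)=\int_y^{y+v}f\le\int_{X-\tau}^{X-\tau+v}f\le\frac v\delta\int_{X-\delta}^Xf.$$
The last step compares averages of $f$, using $\delta\le\tau$ and $v\le\tau$. Averaging $v$ over the distribution of $\tilde X$ gives
$$\tilde\Gamma(W')\le\frac m\delta\big(\Phi(X)-\Phi(X-\delta)\big).$$
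This case therefore contributes at most $mG/\delta$.

Together, $(1-\sigma/\theta)J\le mG/\delta+q(A+\omega)$. The result follows from $1-\sigma/\theta\ge2\delta$ and Lemma 6. ∎

The comparison reduces to one elementary inequality.

**Lemma 8.** There is an $R_0<1$, depending only on $\delta$, such that
$$R:=\frac{\theta ma}{\theta_0(\tau-m)(\theta-\sigma)}\le R_0.$$

*Proof.* Since $m\ge s\delta$,
$$\theta-\sigma=a+(K-1)m+s\delta\ge a+s\theta_0,\qquad \tau-m=\theta-\sigma+(1-s)\delta.$$
Hence
$$\theta_0(\tau-m)(\theta-\sigma)\ge\theta_0(a+s\theta_0)^2\ge4\theta_0^2sa\ge\frac{sa}4\ge\theta bsa=\theta ma,$$
so $R\le1$.

If $R=1$, then $sa>0$ and every inequality above is an equality. This forces $s=1$, $\delta=\theta_0=1/4$, $a=1/4$ and $\theta b=1/4$. The last condition means that $(\theta,b)$ is $(1/2,1/2)$ or $(1,1/4)$. But then $a=\theta-b$ is $0$ or $3/4$, a contradiction.

Finally, $R$ is a function of $(\theta,s)$ on the compact set $\{\theta_0\le\theta\le1,\ 0\le s\le1,\ a\ge0\}$. It is continuous there, because $\tau-m\ge\delta$ and $\theta-\sigma\ge2\delta\theta_0$. Its maximum is therefore less than one. ∎

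We now prove the main upper bound.

**Theorem 3.** For every $\delta\in(0,1/4]$ there is an $\varepsilon_0(\delta)>0$ with the following property. For every service-time distribution and every $d>0$ with $V^*(d)\le\varepsilon_0(\delta)$, some period $\tau>0$ satisfies
$$V_2\big((1+\delta)d;\,\tau\big)\le\Big(\frac1{2\delta}-1\Big)V^*(d).$$

*Proof.* If some $\tau\le\delta$ has $\Psi(\tau)\le0$, we are done. Otherwise (5) holds, and we take $\tau=\theta+\delta$. Define the margin
$$H=G-A+\int_{-\delta}^\theta\big(e(u)+(K-1)\varepsilon\big)du.$$
For $\varepsilon\le1/2$, Lemma 3 gives $H\ge B\ge\varepsilon\delta^2/3$. By (2), also $H\ge G+(K\tau-\theta)A/\theta$. Multiplying by $a\ge0$ and using $aA/\theta\ge G$, we get
$$aH\ge(a+K\tau-\theta)G=K(\tau-m)G.$$
Lemmas 7 and 8 now give
$$J\le R_0H+O(\varepsilon^{3/2}).\tag{6}$$

In (4), the upper limit of integration is at least $\theta$, and the integrand lies in $[0,K\varepsilon]$. Since $\Gamma(0)=A-G$, it follows that
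$$\Psi(\tau)\le\mathbb E[\Gamma(W)-\Gamma(0)]-H+K\varepsilon\,\mathbb E[W].$$
If $W\le\delta$, convexity gives $\Gamma(W)-\Gamma(0)\le GW/\delta\le\varepsilon W/\delta$. If $W>\delta$, we use $\Gamma(W)-\Gamma(0)\le\tilde\Gamma(W)+\omega$. By Lemma 6 and (6),
$$\Psi(\tau)\le J+q\omega-H+\Big(K+\frac1\delta\Big)\varepsilon\,\mathbb E[W]\le-(1-R_0)\frac{\delta^2}3\,\varepsilon+O(\varepsilon^{3/2}).$$
The right side is negative for small $\varepsilon$, and Lemma 4 completes the proof. ∎

***Remark 1:*** The proof uses only three choices of period: a very short one, $\delta d$, and $(1+\delta)d-x_\varepsilon$. Here $x_\varepsilon=\inf\{x\ge0:\bar F(x)\le V^*(d)\}$. The last choice is the enlarged age limit minus a quantile of the service time.

## V. Open-Loop Systems: A Matching Lower Bound

We construct a service-time distribution that puts every open-loop system in a dilemma. Rare, very long services penalize a high sampling rate. Combinations of moderately long services penalize every inter-arrival time noticeably longer than $\delta$. A threshold policy avoids the second penalty while sampling slowly.

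**Theorem 4.**

(a) Let $0<\delta\le1/4$ and $0<\kappa<\frac1{2\delta}-1$. For every sufficiently small $\varepsilon>0$ there is a service-time distribution, supported on finitely many positive values, for which a causal policy meets $(1,\varepsilon)$ but every open-loop system has $V(1+\delta)>\kappa\varepsilon$.

(b) For open-loop systems with $Q=0$, the same holds whenever $0<\delta\le1/3$ and $0<\kappa<\frac{1-\delta}{2\delta}$.

*Proof.* Choose an odd $N\ge5$ and an integer $\ell\ge1$ such that $\beta=\ell/N$ and $\gamma=\delta+3/N$ satisfy $\beta/\gamma>\kappa$ and
$$\beta\le\tfrac12-\delta-\tfrac4N\ \text{ in (a)},\qquad 2\beta<1-\delta-\tfrac5N\ \text{ in (b)}.\tag{7}$$
The first condition in (7) implies the second. These parameters stay fixed, and asymptotic notation now refers to $\alpha\to0$.

Put $\rho=\alpha^{N^2}$ and define
$$p_j=\mathbb P\Big(X=\frac jN\Big)=\begin{cases}\alpha^j,&1\le j<N/2,\\ \rho\,\alpha^{j-N-1/2},&N/2<j\le N-\ell,\end{cases}\qquad\mathbb P\Big(X=\frac1\alpha\Big)=\beta\rho\alpha.$$
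The remaining mass is placed at $X=\alpha$. Then $\mathbb E[X]=O(\alpha)$ and $\mathbb P(X>\alpha)=O(\alpha)$.

**Step 1: the feedback policy.** By (1), the threshold policy with parameter $\beta$ has
$$V(1)\le\frac1\beta\,\mathbb E\Big[(X\vee\beta)\wedge\big((X\vee\beta)+X'-1\big)^+\Big],$$
where $X'$ is an independent copy of $X$. The event $X=1/\alpha$ contributes at most $\beta\rho$ to the expectation. The event $X'=1/\alpha\ne X$ contributes $O(\rho\alpha)$.

In the remaining case $X,X'\le1-\beta$, so a contribution requires $X=j/N$ and $X'=j'/N$ with $j+j'\ge N+1$. If only one index exceeds $N/2$, then $p_jp_{j'}\le\rho\alpha^{1/2}$. If both do, then $p_jp_{j'}\le\rho^2\alpha^{-N}$. Thus this policy has
$$V(1)\le(1+o(1))\rho.\tag{8}$$

We will show that, uniformly over the open-loop systems in question,
$$V(1+\delta)\ge(\beta/\gamma-o(1))\rho.\tag{9}$$
It suffices to consider a sequence of systems, with $\alpha\to0$, for which $V(1+\delta)=O(\rho)$.

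For each system, choose horizons $T_n\to\infty$ that attain the lower limit defining $V(1+\delta)$. Pass to a subsequence along which the expected number of service starts per unit time converges, say to $\nu$. We say that events $E_t$ hold *for most $t$* if
$$\limsup_{n\to\infty}\frac1{T_n}\int_0^{T_n}\big(1-\mathbb P(E_t)\big)dt=o(1).$$
This property is preserved by fixed time shifts and finite intersections. By Lemma 1,
$$\lim_{n\to\infty}\frac1{T_n}\int_0^{T_n}\mathbb E\big[\bar F(1+\delta-\hat\Delta(t))\big]dt=V(1+\delta)=O(\rho).\tag{10}$$

**Step 2: the service rate and long gaps.** During a service of length $1/\alpha$, the process $\hat\Delta$ exceeds $1+\delta$ for a time of at least $1/\alpha-2$. Hence
$$V(1+\delta)\ge\nu\beta\rho(1-2\alpha).\tag{11}$$
So $\nu=O(1)$. The busy fraction is at most $\nu\,\mathbb E[X]=O(\alpha)$, and the server is idle for most $t$.

Let $\lambda=\beta+\delta+1/N$. If $(t,t+\lambda]$ contains no arrival, then $\hat\Delta(t+\lambda)\ge\lambda$, and so
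$$\bar F(1+\delta-\hat\Delta(t+\lambda))\ge p_{N-\ell}=\rho\,\alpha^{-\ell-1/2}.$$
By (10), the interval $(t,t+\lambda]$ contains an arrival for most $t$.

The next two steps strengthen this to the following statement:
$$(t,t+\gamma]\text{ contains an arrival for most }t.\tag{12}$$

**Step 3: proof of (12) for $Q\ge1$, in part (a).** Let $x=(N-1)/(2N)$ and $L=Nx$. Call $t$ *regular* if the server is idle at $t$ and each interval $(t+j/N,\,t+j/N+\lambda]$, $0\le j\le N(L+1)$, contains an arrival. By Step 2, most $t$ are regular.

Suppose that $t$ is regular and that $(t+L-\gamma,t+L]$ contains no arrival. Condition on all arrival times and on the history up to $t$. Let $r$ be the first arrival after $t$, and let $i=\lceil N(r-t)\rceil\in\{1,\dots,N\}$. With conditional probability at least $\alpha^{N(N+1)/2}$, the next $i$ services have length $x-1/N$ and the following $N+1-i$ have length $x$.

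On this event the first service starts at $r$. By (7), $x-1/N\ge\lambda+1/N$. Regularity then implies, inductively, that each of the first $N$ services has an arrival in its interior. Since $Q\ge1$, each is followed at once by another service. Service $N+1$ therefore starts at
$$r+L-i/N\in(t+L-1/N,\ t+L].$$
It is still in progress at $t'=t+L+x-1/N$. Every packet that has entered service by then was generated no later than $t+L-\gamma$. Thus $\hat\Delta(t')\ge\delta+x+2/N$. This gives $1+\delta-\hat\Delta(t')<x$, and so $\bar F(1+\delta-\hat\Delta(t'))\ge\alpha^{N/2}$.

By (10), the time-averaged probability of our supposition is $O(\rho\,\alpha^{-N(N+2)/2})=o(1)$. This proves (12).

**Step 4: proof of (12) for $Q=0$.** Call a service start at time $u$ *bad* if, for some $j\in\{\ell,\dots,N-\ell\}$, there is no arrival in
$$\big[u+j/N,\ u+j/N+\delta+1/N\big].$$
Given the arrivals and the past, this service has length $j/N$ with probability $p_j$. In that case no new service starts before the end of the displayed interval. During its last $1/N$ time units we have $\bar F(1+\delta-\hat\Delta)\ge p_{N-j}$. Since $p_jp_{N-j}=\rho\alpha^{-1/2}$, it follows from (10) that bad starts occur at rate $O(\alpha^{1/2})$. Services longer than $\alpha$ start at rate $O(\alpha)$.

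Put $\beta'=1-\beta-2/N$. By (7), $\beta'>\beta+\gamma$. We can therefore fix an integer $k$ with
$$L':=\lambda+\beta+k(\beta+\gamma)\le(k+1)\beta'.$$
Let $L''=\lambda+(k+1)\beta'+\gamma$. For most $t$, all of the following hold:

- The server is idle at $t$.
- There is an arrival $r_0\in(t,t+\lambda]$.
- Every service starting in $(t,t+L'']$ has length $\alpha$ and is not bad.

Fix such a $t$, and let $\mathcal S$ be the set of $v$ for which $(v,v+\gamma]$ contains an arrival. Every arrival $r\in(t,t+L'']$ has a service start $u\in[r-\alpha,r]$ that is not bad. For $v\in[r+\beta,r+\beta']$ and $\alpha<1/N$, the least $j$ with $u+j/N>v$ lies in $\{\ell,\dots,N-\ell\}$. Hence
$$[r+\beta,\ r+\beta']\subset\mathcal S.\tag{13}$$

Now suppose that $[v_1,v_2]\subset\mathcal S$, with $t\le v_1$ and $v_2+\gamma\le t+L''$. Consider the arrivals from the first one after $v_1$ to the first one after $v_2$. The earliest is at most $v_1+\gamma$, and successive ones are at most $\gamma<\beta'-\beta$ apart. Applying (13) to each of them gives
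$$[v_1+\beta+\gamma,\ v_2+\beta']\subset\mathcal S.$$
Starting from (13) with $r=r_0$ and iterating $k$ times, we obtain
$$t+L'\in\big[r_0+\beta+k(\beta+\gamma),\ r_0+(k+1)\beta'\big]\subset\mathcal S.$$
This proves (12).

**Step 5: conclusion.** For most $t$, the server is idle at $t$ and $(t,t+\gamma]$ contains an arrival, hence a service start. Thus $\nu\gamma\ge1-o(1)$. Together with (11), this gives (9).

Finally, fix $\eta>0$ with $\kappa(1+\eta)<\beta/\gamma$. Given a small $\varepsilon$, choose $\alpha$ so that $(1+\eta)\rho=\varepsilon$, and apply (8) and (9). ∎

We now restate the results in terms of age limits. Define
$$d^*(\varepsilon)=\inf\{d>0:V^*(d)\le\varepsilon\},\qquad d_2(\varepsilon)=\inf\{d>0:V_2(d;\tau)\le\varepsilon\text{ for some }\tau\}.$$

**Corollary 1.** For every service-time distribution with finite positive mean,
$$d_2(\varepsilon)\le\begin{cases}2\,d^*(\varepsilon)&\text{if }0<\varepsilon<1,\\ \tfrac32\,d^*(\varepsilon)&\text{if }0<\varepsilon\le1/20,\\ \tfrac54\,d^*(\varepsilon)&\text{if }0<\varepsilon\le\varepsilon_0(1/4).\end{cases}$$
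Conversely, let $1<c<5/4$. For every sufficiently small $\varepsilon$ there is a service-time distribution for which no open-loop system meets $(c\,d^*(\varepsilon),\varepsilon)$. For systems without a buffer, including GI/GI/1/1, this holds for $1<c<4/3$.

*Proof.* The upper bounds are Theorem 1 with $\delta=1$, Theorem 2, and Theorem 3 with $\delta=1/4$. For the converse, apply Theorem 4 with $\delta=c-1$ and $\kappa=1$. Then use $d^*(\varepsilon)\le1$ and the monotonicity of $V$. ∎

***Remark 2:*** Corollary 1 gives a worst-case answer to the comparison raised in [4, Remark 2]. With an optimized source and $\varepsilon\to0$, GI/GI/1/2* attains the best factor of any open-loop system, and GI/GI/1/1 does not. This does not order the two systems for each individual distribution.

***Remark 3:*** Neither zero-wait sampling nor an open-loop system with Poisson arrivals achieves any finite factor. Take the distribution in Theorem 4 and any fixed age limit $d'$. As in (11), $V(d')=O(\rho)$ requires $\nu=O(1)$. Zero-wait sampling has $\nu=1/\mathbb E[X]\to\infty$. A Poisson source of rate $\Lambda$ has $V(d')\ge\exp(-\Lambda d')$, so $V(d')=O(\rho)$ also requires $\Lambda\to\infty$. Then (12) holds for every fixed $\gamma>0$, and Step 5 contradicts $\nu=O(1)$.

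## VI. Conclusion and Future Work

We have compared open-loop systems with the optimal feedback policy for a non-preemptive server with i.i.d. service times of finite mean. At small violation probabilities, enlarging the age limit by a fraction $\delta\le1/4$ leaves a worst-case factor of exactly $\frac1{2\delta}-1$ in the violation probability. A periodic source with one replaceable waiting place attains this factor. In this regime, a 25% larger age limit fully compensates for the absence of feedback, and no smaller allowance does so for all service-time distributions.

Our proof does not yield a practical value of $\varepsilon_0(\delta)$, and the best factor at a fixed moderate $\varepsilon$ remains open. So do the exact factor for the bufferless system and the corresponding problem under preemptive service.

## Appendix

### A. Proof of Lemma 2

Let $h(c)=\int_0^c(g(u)-\varepsilon)\,du$. For $x\ge0$,
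$$\min_{c\ge x}h(c)=h(x\vee\theta)=\Phi(x)-A.$$
By (1), the threshold policy with parameter $\theta$ has
$$V(1)=\varepsilon+\frac{\mathbb E[\Phi(X)]-A}{\mathbb E[X\vee\theta]}.$$
Hence $\mathbb E[\Phi(X)]\ge A$, and it remains to exclude strict inequality.

Suppose the inequality is strict. For $\varepsilon'\in(\varepsilon,1)$, let
$$\psi(x)=\min_{c\ge x}\int_0^c(g(u)-\varepsilon')\,du.$$
Since $g=1$ on $(1,\infty)$, each of these integrals is at least $-1$, and the minimum is attained at some $c\le x\vee1$. So
$$\psi(x)\ge\Phi(x)-A-(\varepsilon'-\varepsilon)(x\vee1).$$
We can therefore choose $\varepsilon'>\varepsilon$ and a finite $C>0$ with $\mathbb E[\psi(X)\wedge C]\ge0$.

Consider any causal policy, and let $M(T)$ be the number of services started in $[0,T]$. Its mean is finite, because $X_1+\dots+X_{M(T)-1}\le T$. The interval from $T_{\rm S}(k)$ to $T_{\rm S}(k+1)$ has length at least $X_k$, and on it $\hat\Delta(t)\ge t-T_{\rm S}(k)$. The initial interval and the final incomplete interval each contribute at least $-1$ to the integral below. Thus
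$$\int_0^T\big(g(\hat\Delta(t))-\varepsilon'\big)dt\ge\sum_{k=1}^{M(T)}\big(\psi(X_k)\wedge C\big)-C-2.$$
The event $\{M(T)\ge k\}$ is independent of $X_k$, so the sum has non-negative mean by Wald's identity. Lemma 1 gives $V(1)\ge\varepsilon'$ for every causal policy. This contradicts $V^*(1)=\varepsilon$. ∎

### B. Proof of Lemma 6

Let $\varepsilon\le1/2$. Lemma 3 gives $\int_1^\infty\bar F\le2\varepsilon$, and so $\mathbb E[X]\le2$. Since $g\le f+\varepsilon$,
$$\int_0^\infty\bar F(u)\bar F(1-u)\,du\le A+\varepsilon\,\mathbb E[X]\le3\varepsilon.\tag{14}$$

*Bound on $\omega$.* For $0<\xi\le1/2$, restricting (14) to $|u-1/2|\le\xi$ gives $2\xi\,\bar F(1/2+\xi)^2\le3\varepsilon$. Taking square roots and integrating over $\xi$, we get $\int_{1/2}^1\bar F\le\sqrt{3\varepsilon}$. If $b<1/2$, then $b\ge1-\theta$, so $\bar F\le\varepsilon$ on $[b,1/2]$. Hence $\omega\le\sqrt{3\varepsilon}+3\varepsilon$.

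*Bound on $\mathbb E[W]$.* Take $\varepsilon$ so small that $\omega\le\delta/4$. Since $m\le\theta$,
$$\mathbb E[X\wedge\tau]\le m+\omega\le\tau-3\delta/4.\tag{15}$$
Let $p=\bar F(\tau)$ and $\mu=\mathbb E[(X-\tau)^+]\le\omega$. For $w,x\in[0,\tau]$ we have $(w+x-\tau)^+\le wx/\tau$. By (3),
$$\mathbb E[W]\le\mathbb E[W]\,\frac{\mathbb E[X\wedge\tau]}\tau+\mu.$$
With (15), this gives $\mathbb E[W]=O(\mu)=O(\sqrt\varepsilon)$.

*Bound on $q$.* By (15), Markov's inequality and $\tau\le5/4$, we have $\mathbb P(X\le\tau-\delta/2)\ge\delta/5$. Each such service lowers the waiting time by at least $\delta/2$ or sends it to $0$. The expected time to reach $0$ is therefore $O(1)$ from every state. Decomposing the stationary chain at its last entrance into a set $\mathcal R$ that does not contain $0$, we get
$$\mathbb P(W\in\mathcal R)=O\big(\mathbb P(W\notin\mathcal R,\ W'\in\mathcal R)\big).$$
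Taking $\mathcal R=(0,\tau)$ gives $\mathbb P(W>0)=O(p)$.

Now take $\mathcal R=(\delta,\tau)$. An entrance requires $X>\tau$ and $W+(X-\tau)>\delta$. From $W=0$ this has probability at most $\bar F(\tau+\delta)\le\varepsilon$, because $\theta>\theta_0$ implies $\tau+\delta>1-\theta$. By Markov's inequality, entrances from $W>0$ have probability at most
$$\frac{p\,\mathbb E[W]+\mu\,\mathbb P(W>0)}{\delta}=O(p\mu).$$
Finally, $\tau>1/2$ implies $\bar F(1-u)\ge p$ for $u\ge\tau$, so (14) gives $p\mu\le3\varepsilon$. Hence $q=O(\varepsilon)$. ∎
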